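# Coverage Guarantees for Delayed Adaptive Conformal Inference: A Two-Moment Proof and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Conformal Inference (ACI) tunes the level of a prediction set using observed coverage errors. El Halabi and Brandt (2026) proved two guarantees for the case in which each error is revealed after $\tau$ steps: a long-run coverage bound and an approximate marginal coverage bound. We give short, self-contained proofs of both, with the original hypotheses and constants. The marginal bound follows by equating two moments at times $t$ and $t+\tau$. Its proof needs no average over time, telescoping sum, or limit. The long-run bound follows from one summation, without splitting the recursion into phases. A second short argument strengthens the marginal bound by removing the Lipschitz constant from its distribution-shift term. Two examples show that neither numerical constant in the stronger bound can be lowered.

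## 1 Introduction

Conformal prediction turns the output of a forecasting model into a set that covers the outcome with a prescribed probability, provided the data are exchangeable. For data that are not, Gibbs and Candès (2021) proposed ACI, which lowers the nominal miscoverage level after a miss and raises it after a success. They showed that the frequency of misses converges to its target on every data sequence. In a stationary hidden Markov model, they also bounded the mean squared error of the miscoverage probability at a single time.

El Halabi and Brandt (2026) extended both results to forecasts whose outcomes arrive $\tau$ steps later. Their proof of the single-time bound follows the analysis of online gradient descent. It derives a recursion for the squared distance to a moving optimal level and sums it over $T$ steps. It then splits the sum to account for the motion of the optimum, telescopes two series, bounds their boundary terms, and lets $T\to\infty$. Yet the statement involves only the times $t$ and $t+\tau$. We show that two moment equations at these times are enough.

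**Related work:** The marginal bound for $\tau=1$ is Theorem 4.2 of Gibbs and Candès (2021). We keep their boundedness argument and their idea of summing the update to obtain long-run coverage. We also keep the elementary inequality, (10) below, through which the Lipschitz condition enters the proof of El Halabi and Brandt.

The closest precedent for our method is Appendix B.3 of Zaffran et al. (2022). They equate stationary moments of undelayed ACI for exchangeable scores with a known quantile function, so that the optimal level never moves. In that setting they obtain the first of our two moment equations and the bound $\gamma\alpha(1-\alpha)/2$. We add a mixed moment, which handles the changing environment and the delay together. Equating stationary expectations is itself a classical technique, used for queues by Kingman (1962) and developed for Markov processes by Glynn and Zeevi (2008). The test function in our stronger bound is an asymmetric version of the loss of Huber (1964).

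Hallberg Szabadváry (2024), Wang and Hyndman (2024), and Wang and Simeone (2026) also study long-run guarantees under delay. Their recursions add the delayed correction to the most recent iterate, and so differ from the one considered here.

**Contributions:**

1. **Short proofs of the delayed coverage guarantees:** We derive the marginal bound from the equality of two moments (Section 3.3, Appendix A.3), and the long-run bound from one summation (Section 3.2, Appendix A.2). Neither proof relies on an outside result.

2. **A sharp marginal bound:** Under the same hypotheses, we reduce the coefficient of the distribution shift from $L(1+\gamma)/\gamma$ to $1/(2\gamma)$, where $L$ is the Lipschitz constant and $\gamma$ is the step size. We also reduce the adaptation term by the factor $\alpha(1-\alpha)$ (Section 3.4, Appendices A.4 and B).

## 2 Forecasting Setup and Prediction Sets

Fix an integer horizon $\tau\ge1$ and a target miscoverage $\alpha\in(0,1)$. At time $t-\tau$, the forecaster has a family of prediction sets $\hat{\mathcal C}^\tau_t(\beta)$ for the outcome $Y_t$. The sets shrink as the level $\beta$ increases, and they obey the usual boundary convention

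$$
\hat{\mathcal C}^\tau_t(\beta)=\mathbb R\quad\text{for }\beta<0,
\qquad
\hat{\mathcal C}^\tau_t(\beta)=\varnothing\quad\text{for }\beta>1. \tag{1}
$$

El Halabi and Brandt use the intervals

$$
\hat{\mathcal C}^\tau_t(\beta)=\big[\hat Y_t+\hat Q_{t-\tau}(\beta/2),\ \hat Y_t+\hat Q_{t-\tau}(1-\beta/2)\big],
$$

where $\hat Y_t$ is a point forecast and $\hat Q_{t-\tau}$ is a quantile function fitted to signed residuals. We use only nestedness and (1).

## 3 Coverage of $\tau$-Delayed Adaptive Conformal Inference

Given a step size $\gamma>0$ and initial levels $\alpha_1,\dots,\alpha_\tau\in[-\gamma,1+\gamma]$, the delayed recursion is

$$
\alpha_{t+\tau}=\alpha_t+\gamma(\alpha-\mathrm{err}_t),
\qquad
\mathrm{err}_t=\mathbf 1\{Y_t\notin\hat{\mathcal C}^\tau_t(\alpha_t)\}. \tag{2}
$$

Ordinary ACI is the case $\tau=1$.

### 3.1 Boundedness of $\alpha_t$

Convention (1) pushes the level back whenever it leaves $[0,1]$. Appendix A.1 deduces that

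$$
\alpha_t\in[-\gamma,1+\gamma]\qquad\text{for all }t\ge1. \tag{3}
$$

### 3.2 Long-Run Coverage

Summing (2) leaves only $\tau$ initial and $\tau$ final levels. Appendix A.2 concludes that, for every data sequence and every $T\ge1$,

$$
\left|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\right|
\le\frac1{\gamma T}\sum_{\theta=1}^{\tau}\max\{\alpha_\theta,1-\alpha_\theta\}+\frac\tau T. \tag{4}
$$

This is the bound in Section 4.3 of El Halabi and Brandt, who write $\alpha^{(\theta)}_1$ for $\alpha_\theta$. It implies that the frequency of misses tends to $\alpha$.

### 3.3 Approximate Marginal Coverage

**Problem setup:** Let $A_t\in\mathcal A$ be the latent environment, and write

$$
M(\beta\mid a)=\mathbb P\big(Y_t\notin\hat{\mathcal C}^\tau_t(\beta)\mid A_t=a\big)
$$

for the miscoverage of level $\beta$ in environment $a$. By nestedness, $M(\cdot\mid a)$ is nondecreasing. The hypotheses are as follows.

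1. **Stationary model:** The process $(\alpha_t,A_t,\mathrm{err}_t)$ is stationary, and
$$
\mathbb E[\mathrm{err}_t\mid\alpha_t,A_t]=M(\alpha_t\mid A_t). \tag{5}
$$
2. **Lipschitz miscoverage:** Every $M(\cdot\mid a)$ is $L$-Lipschitz on $[-\gamma,1+\gamma]$.
3. **Optimal levels:** Every $a\in\mathcal A$ has a unique $\alpha^*_a\in(0,1)$ with $M(\alpha^*_a\mid a)=\alpha$.

These are the hypotheses of El Halabi and Brandt, whose $L_{Lip}$ is our $L$. They treat (5) as part of the model and invoke it in their Appendix A.3. It holds in the hidden Markov model of Gibbs and Candès, where the score and quantile functions are fixed. When quantiles are refitted online, it is an assumption in both their proof and ours.

We measure the distribution shift across the horizon by

$$
D_\tau=\mathbb E\big|\alpha^*_{A_{t+\tau}}-\alpha^*_{A_t}\big|.
$$

**Main result (El Halabi and Brandt, 2026, Section 4.4):** Under hypotheses 1–3,

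$$
\boxed{\ \mathbb E\big[(M(\alpha_t\mid A_t)-\alpha)^2\big]
\le\frac{L(1+\gamma)}{\gamma}\,D_\tau+\frac L2\,\gamma.\ } \tag{6}
$$

Appendix A.3 derives (6) from the fact that $\mathbb E[\alpha_t^2]$ and $\mathbb E[\alpha_t\alpha^*_{A_t}]$ are unchanged when $t$ is replaced by $t+\tau$. Each moment accounts for one term of the bound. The first determines how the error correlates with the level in use, and gives the adaptation term. The second determines how the error correlates with the optimal level, and gives the shift term.

### 3.4 A Sharp Form of the Marginal Bound

The proof of (6) ignores the fact that $M$ stops growing once it reaches $1$ and stops falling once it reaches $0$. Appendix A.4 uses this fact to show that, under hypotheses 1–3,

$$
\mathbb E\big[(M(\alpha_t\mid A_t)-\alpha)^2\big]
\le\frac12\cdot\frac{D_\tau}{\gamma}+\frac12\cdot L\gamma\,\alpha(1-\alpha). \tag{7}
$$

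By (1), $M(\beta\mid a)$ equals $0$ for $\beta<0$ and $1$ for $\beta>1$, so $L\ge1$. Thus (7) improves both coefficients in (6). Appendix B shows that, for every $\tau$, neither factor $\tfrac12$ can be replaced by a smaller absolute constant, even if the other is enlarged. This refinement plays no part in the proof of (6).

## 4 Conclusion

The coverage guarantees for delayed ACI come from two elementary operations on the update rule. Summing it gives long-run coverage, and substituting it into two stationary moments gives marginal coverage. In the second argument the delay only specifies which two times are compared, so the proof is the same for every $\tau$. The sharp bound further shows that distribution shift contributes at most $D_\tau/(2\gamma)$, however steep the miscoverage curve is.

## Appendix A: Proofs of the Coverage Guarantees

### A.1 Boundedness of $\alpha_t$

The update (2) moves the level by at most $\gamma$. By (1), it can move down only from $\alpha_t\ge0$, and up only from $\alpha_t\le1$. It therefore preserves $[-\gamma,1+\gamma]$, which proves (3). ∎

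### A.2 Long-Run Coverage

By (2),

$$
\gamma\sum_{t=1}^T(\mathrm{err}_t-\alpha)
=\sum_{t=1}^T(\alpha_t-\alpha_{t+\tau})
=\sum_{\theta=1}^\tau(\alpha_\theta-\alpha_{T+\theta}).
$$

By (3), $|\alpha_\theta-\alpha_{T+\theta}|\le\max\{\alpha_\theta,1-\alpha_\theta\}+\gamma$. Dividing by $\gamma T$ gives (4). ∎

### A.3 Approximate Marginal Coverage

Fix $t$ and write

$$
x=\alpha_t,\qquad b=\alpha^*_{A_t},\qquad g=\mathrm{err}_t-\alpha,\qquad m=M(\alpha_t\mid A_t)-\alpha.
$$

A prime denotes the same quantity at time $t+\tau$, so the update reads $x'=x-\gamma g$. All these variables are bounded.

**Step 1: Two moments.** Stationarity gives $\mathbb E[x'^2]=\mathbb E[x^2]$ and $\mathbb E[x'b']=\mathbb E[xb]$. Substituting $x'=x-\gamma g$ in the first equation and $x=x'+\gamma g$ in the second yields

$$
\mathbb E[gx]=\frac\gamma2\,\mathbb E[g^2], \tag{8}
$$

$$
\mathbb E[gb]=\frac1\gamma\,\mathbb E[x'(b'-b)]. \tag{9}
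$$

**Step 2: Subtraction.** The function $M(\cdot\mid A_t)$ is nondecreasing, $L$-Lipschitz, and equal to $\alpha$ at $b$. So $m$ lies between $0$ and $L(x-b)$, and hence

$$
m^2\le L\,m\,(x-b). \tag{10}
$$

By (5), $\mathbb E[m(x-b)]=\mathbb E[g(x-b)]$. Using (8) and (9), and then $|g|\le1$ and $|x'|\le1+\gamma$, we get

$$
\mathbb E[m^2]\le L\big(\mathbb E[gx]-\mathbb E[gb]\big)
\le\frac{L\gamma}2+\frac{L(1+\gamma)}\gamma\,D_\tau .
$$

This is (6). ∎

### A.4 The Sharp Form

Keep the notation of Appendix A.3. Put $u=x-b$ and

$$
\phi(v)=\min\{1,\max\{0,\alpha+Lv\}\},\qquad \Phi(v)=\int_0^v\phi(s)\,ds.
$$

**Step 1: First moments.** From $\mathbb E[x']=\mathbb E[x]$ we get $\mathbb E[g]=0$. Since $\mathrm{err}_t$ is binary, $\mathbb E[g^2]=\alpha(1-\alpha)$. From $\mathbb E[b']=\mathbb E[b]$ we get $\mathbb E[(b-b')_+]=D_\tau/2$, where $v_+=\max\{v,0\}$.

**Step 2: One update.** We have $u'=(u-\gamma g)+(b-b')$. Using first that $0\le\phi\le1$ and then that $\phi$ is $L$-Lipschitz,

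$$
\Phi(u')\le\Phi(u-\gamma g)+(b-b')_+
\le\Phi(u)-\gamma g\,\phi(u)+\frac L2\gamma^2g^2+(b-b')_+ .
$$

Stationarity gives $\mathbb E[\Phi(u')]=\mathbb E[\Phi(u)]$. Taking expectations and applying Step 1,

$$
\mathbb E[g\,\phi(u)]\le\frac{D_\tau}{2\gamma}+\frac{L\gamma}2\,\alpha(1-\alpha). \tag{11}
$$

**Step 3: Comparison with the miscoverage.** The probability $M(\alpha_t\mid A_t)$ lies between $\alpha$ and $\alpha+Lu$, and also in $[0,1]$. It therefore lies between $\alpha$ and $\phi(u)$, so $m^2\le m(\phi(u)-\alpha)$. By (5) and $\mathbb E[g]=0$,

$$
\mathbb E[m^2]\le\mathbb E[g(\phi(u)-\alpha)]=\mathbb E[g\,\phi(u)].
$$

Together with (11), this proves (7). ∎

## Appendix B: Sharpness of the Constants

Both examples take $\alpha=1/2$ and an arbitrary $\tau$. Each specifies $M(\cdot\mid a)$ as the continuous distribution function of a law on $(0,1)$.

Such a specification can be realized by the intervals of Section 2. Take $\hat Y_t=0$, and let $\hat Q$ be the standard normal quantile function at all times. Set $Y_t=\hat Q(B_t/2)$, where, given the environment and the initial levels, the $B_t$ are independent with distribution functions $M(\cdot\mid A_t)$. Then $Y_t\notin\hat{\mathcal C}^\tau_t(\beta)$ exactly when $B_t<\beta$, and (5) holds.

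### B.1 The Adaptation Term

Take a single environment with $M(\beta)=\beta$ on $[0,1]$, so that $L=1$ and $D_\tau=0$. Let $\gamma=2/n$ for a positive integer $n$. If $n\alpha_t=k\in\{0,\dots,n\}$, then $n\alpha_{t+\tau}$ equals $k-1$ with probability $k/n$ and $k+1$ otherwise. This is the Ehrenfest urn, whose invariant law is $\mathrm{Binomial}(n,1/2)$.

Drawing $n\alpha_1,\dots,n\alpha_\tau$ independently from this law makes the process stationary, and

$$
\mathbb E\big[(M(\alpha_t)-\tfrac12)^2\big]=\frac1{4n}=\frac{L\gamma}2\,\alpha(1-\alpha).
$$

Thus (7) holds with equality. Since its first term vanishes, the second factor $\tfrac12$ cannot be lowered.

### B.2 The Shift Term

Let $n\ge16$ be an integer, $\gamma=1/n$, and $L=\sqrt n$. Let $A_1$ be uniform on $\{0,\dots,2n\tau-1\}$, and let $A_{t+1}=A_t+1$ modulo $2n\tau$. Then $k_t=\lfloor A_t/\tau\rfloor$ satisfies $k_{t+\tau}=k_t+1$ modulo $2n$. With $\phi$ as in Appendix A.4, set

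$$
M(\beta\mid a)=\phi(\beta-\alpha^*_a),
\qquad
\alpha^*_a=
\begin{cases}
\frac34+\frac1{2L}, & a<n\tau,\\[1mm]
\frac14-\frac1{2L}, & a\ge n\tau.
\end{cases}
$$

Consider the stationary sequence

$$
\alpha_t=\frac34-\frac{|k_t-n|}{2n}\in\Big[\frac14,\frac34\Big].
$$

When $k_t<n$, its miscoverage is $0$ and $\alpha_{t+\tau}=\alpha_t+\gamma/2$. When $k_t\ge n$, its miscoverage is $1$ and $\alpha_{t+\tau}=\alpha_t-\gamma/2$. It therefore solves (2) almost surely, and the left side of (7) equals $1/4$.

The optimal level changes between $t$ and $t+\tau$ exactly when $k_t\in\{n-1,2n-1\}$, an event of probability $1/n$. Consequently, as $n\to\infty$,

$$
\frac{D_\tau}\gamma=\frac12+\frac1{\sqrt n}\longrightarrow\frac12,
\qquad
L\gamma\,\alpha(1-\alpha)=\frac1{4\sqrt n}\longrightarrow0.
$$

Hence the first factor $\tfrac12$ in (7) cannot be lowered. On the same examples, the right side of (6) exceeds $\sqrt n/2$.

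## References

- El Halabi, L. and Brandt, A. (2026). Adaptive conformal inference under delayed feedback: Coverage guarantees and a delay-to-memory diagnostic. arXiv:2609.07251.
- Gibbs, I. and Candès, E. J. (2021). Adaptive conformal inference under distribution shift. *Advances in Neural Information Processing Systems* 34. arXiv:2106.00170.
- Glynn, P. W. and Zeevi, A. (2008). Bounding stationary expectations of Markov processes. In *Markov Processes and Related Topics: A Festschrift for Thomas G. Kurtz*, IMS Collections 4, 195–214.
- Hallberg Szabadváry, J. (2024). Adaptive conformal inference for multi-step ahead time-series forecasting online. *Proceedings of Machine Learning Research* 230. arXiv:2409.14792.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.
- Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49, 315–324.
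- Wang, B. and Simeone, O. (2026). Capacity-constrained delayed feedback for online conformal risk control. arXiv:2611.17059.
- Wang, X. and Hyndman, R. J. (2024). Online conformal inference for multi-step time series forecasting. arXiv:2410.13115.
- Zaffran, M., Dieuleveut, A., Féron, O., Goude, Y. and Josse, J. (2022). Adaptive conformal predictions for time series. *International Conference on Machine Learning*. arXiv:2202.07282.
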